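# A Short Proof of the Connectivity Threshold for the User Graph in Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*— Each of $N$ users ranks $m$ items chosen at random from $I$ items, and two users are adjacent if they rank a common item. Marbach's theorem places the connectivity threshold of this graph at $Nm^2/I\approx\log N$. We give a short, self-contained proof that treats all relative sizes of $N$, $m$ and $I$ at once. The idea is to grow a set of users by admitting only those who share exactly one item with it. The number of items held by such a set is then deterministic, so the usual tail estimates for unions of random sets are not needed. One further lemma recovers Rybarczyk's exact limit for the probability of connectivity.**

## I. INTRODUCTION

A recommender system based on collaborative filtering fills in a user's missing rankings from those of users with the same taste. To recognize such users, it needs overlaps between the sets of items they have ranked. Marbach [1] expressed this requirement as the connectivity of a random graph, and asked how many rankings per user make the graph connected.

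The edges of this graph are dependent. The chance that a set of users is cut off from the rest depends on how many distinct items its members have ranked. That number is random, and it behaves differently when items are scarce and when they are plentiful. Much of the work in earlier proofs goes into this point.

We avoid it by looking only at sets of users in which each member, after the first, brings exactly $m-1$ new items. A one-step expectation bound shows that such sets grow quickly. Once two of them are large enough, every further user joins them with probability bounded away from zero.

The proof of Marbach's theorem occupies Sections VI–VIII. Section IX is not needed for it and shows that the same construction gives the exact limit.

## II. PROBLEM FORMULATION

In the model of [1], users fall into classes. Members of a class agree on every item, and members of different classes disagree on every item, so each class can be studied separately.

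Fix a class with $N$ users. There are $I=I_N\ge2$ items, and user $u$ ranks a set $S_u$ of $m=m_N$ items, where $1\le m\le I$. The sets $S_u$ are independent and uniformly distributed over the $m$-element sets of items. We write

$$p=\frac{m^2}{I},\qquad \lambda=Np=\frac{Nm^2}{I}.$$

We do not assume that $p\le 1$. Logarithms are natural, and all limits are taken as $N\to\infty$.

## III. RANDOM GRAPH MODEL

The *user graph* $G$ has the $N$ users as nodes, with distinct users $u$ and $v$ adjacent when $S_u\cap S_v\ne\emptyset$. This is the graph $G_{c,N}$ of [1]. It is also known as the uniform random intersection graph or random key graph.

Let $P_N$ be the probability that $G$ is connected, and let $Z$ be the number of isolated users. For $N\ge2$ we have $P_N\le P(Z=0)$.

## IV. MAIN RESULTS

The following is Theorem 1 of [1], with two necessary corrections explained below.

**Theorem 1:**

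(a) If $m\ge2$ and $\lambda=\omega(\log N)$, then $P_N\to1$. In fact, $\lambda\ge10\log N$ suffices.

(b) If $\lambda=\log N+a+o(1)$ for a real constant $a$, then $\limsup P_N\le e^{-e^{-a}}$.

We also reprove the following sharper result, due to Rybarczyk [2].

**Theorem 2:** If $m\ge2$ and $\lambda-\log N\to a\in[-\infty,\infty]$, then $P_N\to e^{-e^{-a}}$. The limit is read as $0$ for $a=-\infty$ and as $1$ for $a=\infty$.

The first correction is the hypothesis $m\ge2$, which appears in Section VII of [1] but not in the statement of the theorem. It cannot be dropped from (a): for $m=1$ and $I=2$ we have $\lambda=N/2$ and $P_N=2^{1-N}$.

The second concerns the bound in (b), which is printed in [1] as $1-e^{e^{-a}}$, a negative number. Theorem 2 shows that $e^{-e^{-a}}$ is the best possible bound. The similar expression $1-e^{-e^{-a}}$ is the limiting probability that $G$ is *disconnected*.

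## V. RELATED WORK

Marbach [1] treats a many-user, a balanced and a many-item regime separately, and then discusses the parameters left over. Several of the proofs are outlined or omitted.

Di Pietro et al. [3] consider $I\ge N$ with $\lambda$ at least a large constant times $\log N$. Blackburn and Gerke [4] prove connectivity for $I\ge N$ and $\liminf\lambda/\log N>1$. They divide component sizes into three ranges, and in each range they bound the probability that a set of users holds too few items. They handle $m=2$ separately, using a theorem on Erdős–Rényi graphs. Yağan and Makowski [5] prove connectivity for $\lambda-\log N\to\infty$ and $I=\Omega(N)$, through finer estimates on the number of items held by a set of users. None of these results covers all the parameters in Theorem 1.

Rybarczyk [2] proves Theorem 2 with no restriction on $I$, using branching process lemmas; see the accounts in [5] and [6]. Bergman and Leskelä [7] give a short proof of the connectivity threshold for the corresponding graph on the items. Connectivity of that graph requires every item to be ranked, so their result does not give Theorem 1 when, for example, $Nm<I$.

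Several ingredients below are known.

- The Poisson limit for $Z$ is due to Godehardt and Jaworski [8]. Section VIII is the standard moment calculation, included for completeness.
- Holding back some randomness to join large pieces is the classical sprinkling method.
- The expectation bound in Lemma 3 is a multiplicative drift argument, as in [9].
- Counting connected sets by their spanning trees, as in Section IX, is classical [10] and is used for this model in [5].

The simplification offered here is the rule of admitting only users with exactly one old item, together with stopping the growth at about $1/(10p)$ users.

## VI. PROBABILITY THAT A USER MEETS A SET OF ITEMS

Let $S$ be a uniformly random set of $m$ items. The *weight* of a fixed set $A$ of items is $m|A|/I$, the expected size of $S\cap A$.

**Lemma 1:** If $A$ has weight $w$ and $X=|S\cap A|$, then

$$w-w^2\le P(X=1)\le P(X\ge1)\le w.$$

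*Proof:* We have $E[X]=w$ and

$$E[X(X-1)]=|A|(|A|-1)\frac{m(m-1)}{I(I-1)}\le w^2.$$

Now take expectations in $X-X(X-1)\le\mathbf 1_{\{X=1\}}\le\mathbf 1_{\{X\ge1\}}\le X$. ■

**Lemma 2:** Let $m\ge2$, and let $A$ and $B$ each have weight at least $w$. Then $S$ misses $A$ with probability at most $e^{-w}$, and $S$ meets both $A$ and $B$ with probability at least $(1-e^{-w/3})^2$.

*Proof:* Draw the items of $S$ one at a time without replacement. Until $A$ is hit, each draw hits it with conditional probability at least $|A|/I\ge w/m$. This gives the first claim. It also shows that the first $\lfloor m/2\rfloor\ge m/3$ draws hit $A$ with probability at least $1-e^{-w/3}$. Given these draws, either $B$ has already been hit, or for the same reason the remaining draws hit it with probability at least $1-e^{-w/3}$. ■

Now let $m\ge 2$ and put

$$r=\left\lceil\frac1{10p}\right\rceil.$$

For a set $T$ of users, let $S(T)=\bigcup_{u\in T}S_u$. A user $v\notin T$ *extends* $T$ if $|S_v\cap S(T)|=1$. A *hypertree* is a set of at most $r$ users that can be built from a single user by successive extensions. It is *full* if it has exactly $r$ users. A hypertree is connected in $G$, and whether $T$ is a hypertree depends only on the item sets of its members.

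**Corollary 1:** Let $\gamma=(1-e^{-1/60})^2>0$. Given the item sets of the hypertrees concerned, a user whose item set is independent of them

(a) extends a hypertree of $s<r$ users with probability at least $0.45(s+1)p$;

(b) has a neighbor in each of two full hypertrees with probability at least $\gamma$.

*Proof:* A hypertree $T$ of $s$ users holds exactly $m+(s-1)(m-1)$ items. Since $m-1\ge m/2$, the weight $w$ of $S(T)$ satisfies

$$(s+1)p/2\le w\le sp.$$

If $s<r$, then $w<1/10$, so Lemma 1 gives extension probability at least $0.9w$. If $s=r$, then $w\ge1/20$, and Lemma 2 applies. ■

## VII. THE SUPERCRITICAL CASE

In this section we prove Theorem 1(a). Given a user $u$ and a fixed list of $n$ other users, grow a hypertree as follows. Start with $T=\{u\}$ and pass through the list once. Add the current user to $T$ whenever $T$ is not yet full and that user extends it.

**Lemma 3:** The resulting hypertree fails to be full with probability at most $re^{-0.45pn}$.

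*Proof:* After $t$ users of the list have been examined, let $Y_t=1/|T|$ if $T$ is not full, and $Y_t=0$ otherwise.

Suppose that $|T|=s<r$. An extension removes at least a fraction $1/(s+1)$ of $Y_t$. By Corollary 1(a), it occurs at the next step with conditional probability at least $0.45(s+1)p$. The factors $s+1$ cancel, and so

$$E[Y_{t+1}\mid\text{the past}]\le(1-0.45p)Y_t\le e^{-0.45p}\,Y_t.$$

This also holds when $T$ is full. Since $Y_0\le1$, we get $E[Y_n]\le e^{-0.45pn}$. If the final hypertree is not full, then $Y_n\ge1/r$, and Markov's inequality completes the proof. ■

*Proof of Theorem 1(a):* Fix two users $u$ and $v$. From the other users, fix two disjoint lists of length $n=\lfloor N/2\rfloor-1$.

Use the first list to grow a hypertree from $u$, and use it again to grow one from $v$. The two hypertrees may overlap. The item sets of the second list are independent of everything examined so far. If both hypertrees are full, then by Corollary 1(b) the users of the second list join them independently, each with probability at least $\gamma$.

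Hence $u$ and $v$ lie in different components with probability at most $2re^{-0.45pn}+e^{-\gamma n}$. Keeping $u$ fixed and summing over $v$ gives

$$1-P_N\le N\left(2re^{-0.45pn}+e^{-\gamma n}\right).\tag{1}$$

If $\lambda\ge10\log N$, then $r\le N$ and $pn\ge(5-o(1))\log N$. The right side of (1) is then at most $N^{-1/4+o(1)}$. ■

## VIII. THE CRITICAL CASE

Theorem 1(b) follows by counting isolated users. In this section $m=1$ is allowed.

**Lemma 4:** If $\lambda=O(\log N)$, then for every fixed $k\ge1$,

$$E\binom Zk=(1+o(1))\frac{(Ne^{-\lambda})^k}{k!}.$$

*Proof:* We have $p\to0$ and $Np^2\to0$. In particular, $km\le kpI\le I$ for large $N$. For $j\le k$, let $q_j$ be the probability that $S$ misses a given set of $jm$ items. That set has weight $jp$, so Lemma 1 gives $q_j=1-jp+O(p^2)$.

Any $k$ given users are all isolated exactly when their item sets are pairwise disjoint and every other user misses their union. Therefore

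$$E\binom Zk=\binom Nk\,q_1\cdots q_{k-1}\,q_k^{N-k}=(1+o(1))\frac{N^k}{k!}e^{-k\lambda}.\qquad■$$

*Proof of Theorem 1(b):* Here $Ne^{-\lambda}\to e^{-a}$. For every fixed $\ell$, the Bonferroni inequalities give

$$\sum_{k=0}^{2\ell+1}(-1)^kE\binom Zk\le P(Z=0)\le\sum_{k=0}^{2\ell}(-1)^kE\binom Zk.$$

Let $N\to\infty$, using Lemma 4, and then let $\ell\to\infty$. We obtain

$$P(Z=0)\to\sum_{k\ge0}\frac{(-e^{-a})^k}{k!}=e^{-e^{-a}}.\tag{2}$$

Since $P_N\le P(Z=0)$, the result follows. ■

This completes the proof of Theorem 1.

## IX. THE EXACT LIMIT

For Theorem 2 we show that isolated users are the only likely obstacle to connectivity. We use the same hypertrees, but now we count those that cannot grow.

**Lemma 5:** If $m\ge2$ and $\lambda\ge0.9\log N$, then with probability tending to $1$ all non-isolated users lie in one component.

*Proof:* Call a hypertree *stuck* if it is not full and no user extends it. By extending for as long as possible, we see that every user belongs to a hypertree that is full or stuck. It therefore suffices to show that each of the three configurations below occurs with probability $o(1)$.

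Note that $r=\lceil N/(10\lambda)\rceil=o(N)$. Fix a set $T$ of $s<r$ users. Condition on their item sets, and possibly on that of one more user. At least $N-r$ users remain. By Corollary 1(a), for large $N$ the conditional probability that $T$ is a stuck hypertree is at most

$$e^{-0.45(s+1)p(N-r)}\le e^{-0.4(s+1)\lambda}.\tag{3}$$

*1) A stuck hypertree consisting of one non-isolated user.* This user must share at least two items with some other user. By Lemma 1, a given pair does so with probability at most $p^2$. By (3), the configuration has probability at most

$$N^2p^2e^{-0.8\lambda}=\lambda^2e^{-0.8\lambda}\to0.$$

*2) A stuck hypertree with at least two users.* By Cayley's formula, there are $s^{s-2}$ trees on $s$ given users. Each is a subgraph of $G$ with probability at most $p^{s-1}$. Indeed, if we reveal the item sets outward from a root, then by Lemma 1 each meets that of its parent with conditional probability at most $p$.

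Using $\binom Ns\le(eN/s)^s$, the expected number of hypertrees with $s\ge2$ users is thus at most

$$\binom Ns s^{s-2}p^{s-1}\le N(e\lambda)^{s-1}.$$

By (3), the configuration has probability at most

$$\sum_{s\ge2}N(e\lambda)^{s-1}e^{-0.4(s+1)\lambda}=O\!\left(N\lambda e^{-1.2\lambda}\right),$$

since the series is geometric with ratio $e\lambda e^{-0.4\lambda}\to0$. This tends to $0$ because $N\le e^{\lambda/0.9}$ and $1/0.9<1.2$.

*3) Two full hypertrees in different components.* The two hypertrees are disjoint, and none of the other $N-2r$ users has a neighbor in both. By Corollary 1(b), the configuration has probability at most

$$\binom Nr^2e^{-\gamma(N-2r)}.$$

This tends to $0$, because $r=o(N)$ implies $\binom Nr\le(eN/r)^r=e^{o(N)}$. ■

*Proof of Theorem 2:* If $a>-\infty$, then Lemma 5 gives $P_N=P(Z=0)+o(1)$. For finite $a$, the result follows from (2). For $a=\infty$, Lemma 2 gives $E[Z]\le Ne^{-\lambda(1-1/N)}\to0$, so $P_N\to1$.

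For $a=-\infty$, Lemma 4 with $k=1,2$ gives $E[Z]\to\infty$ and $E[Z^2]=(1+o(1))E[Z]^2$. By Chebyshev's inequality, $P_N\le P(Z=0)\to0$. ■

## X. CONCLUSIONS

The connectivity part of Marbach's theorem follows from two elementary estimates for a single random set and one application of Markov's inequality. The argument needs no division into parameter regimes, no item graph, no branching process and no theorem about Erdős–Rényi graphs. It also gives the explicit bound (1) for all $N\ge4$ and $2\le m\le I$. Counting the same hypertrees gives the exact limiting probability of connectivity for every $m\ge2$.
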